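# Feature Budgets in Gaussian-Kernel SVMs: A Sharp Power Law in Place of Supermodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection for a nonlinear Support Vector Machine (SVM) can be modeled by masking features in the dual objective. D'Onofrio, Faenza and Palagi proved that the resulting set function $F$ is supermodular for polynomial kernels, and that it need be neither supermodular nor submodular for Gaussian ones. We ask which law takes the place of supermodularity. We first show that, up to a scale factor, every positive set function arises from a Gaussian kernel. Our main result is that the scale factor is not free. With normalized dual variables and features in $[0,1]$, some set of at most $B$ of the $n$ features has value at least about $F([n])^{\kappa}$, where
$$\kappa=\frac{\pi}{2\arcsin\dfrac{B}{n+(n-B)\tanh(\gamma/2)}}.$$
Such a set can be found in polynomial time. The bound holds, with optimal exponent, when $B$ is much larger than $\sqrt{n\log(1/F([n]))}$. Below this order, all sets within the budget can have value zero. We also show when retuning the bandwidth removes the loss.

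## 1 Introduction

A classifier that depends on few variables is easier to inspect and cheaper to deploy than one that depends on many. For this reason, feature selection is often imposed through a hard budget, under which only $B$ of the $n$ available features may be used. A user who sets such a budget needs to know how much of the difference between the two classes can be lost.

We study this question for SVMs with a Gaussian kernel. D'Onofrio, Faenza and Palagi [1] model feature selection by a binary mask in the dual problem. Once the dual variables are fixed, the objective reduces to a set function $F(S)$, the squared distance between the two weighted classes on the features in $S$. For polynomial kernels, they prove that $F$ is monotone and supermodular. For the Gaussian kernel, they give a three-sample example in which $F$ is neither supermodular nor submodular.

This leaves open whether the Gaussian $F$ obeys any law valid for all datasets. In particular, can the classes be far apart on all the features, and yet close on every set of at most $B$ of them?

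### 1.1 Related work

Several methods select features for Gaussian kernels. Tamura, Takano and Miyashiro [2] maximize kernel-target alignment by mixed-integer programming, and Mitsuzawa et al. [3] tune per-feature weights in the maximum mean discrepancy. Dasgupta, Goldberg and Kosorok [4] prove consistency of recursive feature elimination under distributional assumptions. Reddi et al. [5] compute how the discrepancy depends on dimension and bandwidth for specific distributions. For linear SVMs, Paul, Magdon-Ismail and Drineas [6] give worst-case margin guarantees, using rescaled features and a budget proportional to the rank of the data or to the number of support vectors. We know of no earlier Gaussian-kernel bound that holds for all datasets and is independent of the number of samples.

The closest techniques come from *lossy population recovery*, where the probability of a binary string is estimated from samples with erased coordinates. Moitra and Saks [7] applied complex analysis to this problem, and the optimal exponents were found in [8, 9]. From these works we take the idea of continuing the erasure probability into the complex plane. They allow arbitrary tests on the surviving coordinates, and the resulting exponent is $\max\{1,(1-\rho)/\rho\}$ when a fraction $\rho$ survives. A Gaussian kernel gives access only to real parameters. This leads to a different exponent, which exceeds $1$ for every $\rho<1$.

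A threshold of order $\sqrt{n\log(1/\delta)}$ is known from approximate inclusion–exclusion and the approximate degree of the OR function [10, 11]. Bogdanov and Williamson [12] treat the version for OR in which small marginals agree only approximately, up to constant factors. Our threshold is the kernel counterpart of these results. Above it, we determine the exact constant in the exponent.

### 1.2 Contribution

We first strengthen the counterexample of [1]. Every positive set function is proportional to a Gaussian $F$, so no nontrivial scale-invariant property, such as approximate supermodularity, holds for all datasets.

We then prove a law that is not scale-invariant. A random mask of suitable density retains a fixed power of $F([n])$, whatever the numbers of samples and features. A deterministic algorithm finds a mask with essentially the same guarantee. For $B=n/2$, the power lies between $3$ and $4.63$, depending on the bandwidth.

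We next construct binary datasets that attain this power, and locate up to constants the budget at which the guarantee disappears. The same exponent governs the soft-margin SVM with re-optimized dual variables, for balanced classes and fixed total penalty. Finally, we show that on binary data, retuning the bandwidths is worth exactly a factor $1/(1-e^{-\gamma})$ in the budget.

Section 2 formulates the problem, and Section 3 rules out scale-invariant laws. Section 4 presents the power law and the algorithm, Section 5 shows that the law is sharp, and Section 6 concludes. Proofs are in the Appendix.

## 2 Feature masks in Gaussian-kernel SVMs

### 2.1 The masked dual objective

Fix $\gamma>0$. Let $x^1,\dots,x^m\in[0,1]^n$ be samples, not necessarily distinct, with labels $y^i\in\{-1,1\}$. Features with range $R$ are covered by replacing $\gamma$ with $\gamma R^2$. Put
$$k_{ihj}=\exp\big(-\gamma(x^i_j-x^h_j)^2\big).$$
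For $S\subseteq[n]$, the masked dual problem is
$$\min_{\alpha}\Big\{\frac12\sum_{i,h}\alpha_i\alpha_hy^iy^h\prod_{j\in S}k_{ihj}-\sum_i\alpha_i\;:\;\sum_iy^i\alpha_i=0,\ \ 0\le\alpha_i\le C\Big\}.\tag{1}$$
Its optimal value is $-P(S)$, where $P(S)$ is the optimal value of the primal soft-margin problem.

As in [1], we fix a feasible $\bar\alpha\ne0$ and study the quadratic term. We normalize it by setting $a_i=y^i\bar\alpha_i/\sum_h\bar\alpha_h$, and write
$$F(S)=\sum_{i,h}a_ia_h\prod_{j\in S}k_{ihj},\qquad \sum_ia_i=0,\qquad\sum_i|a_i|=1.\tag{2}$$
Then $0\le F\le1$ and $F(\emptyset)=0$. We call any points and weights satisfying (2) an *instance*. Every instance comes from suitable labels and a feasible $\bar\alpha$.

Weights with sum zero and $\sum_i|a_i|<1$ can be *padded* to an instance without changing $F$: we add two copies of one point, with opposite weights.

**Remark 1.** The model of [1] minimizes (1) over the mask as well, and therefore favors masks with large $P(S)$. We are interested in the opposite end, where $F(S)$ is large and the classes are well separated.

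Although $F$ is defined for fixed dual variables, it also controls the re-optimized problem. If the classes have equal size, then $P(\emptyset)=Cm$. Let $g(S)=1-P(S)/(Cm)$ be the relative gain over a constant classifier.

**Observation 1.** *If the classes have equal size and $a_i=y^i/m$, then*
$$\tfrac12\min\big\{Cm\,F(S),\sqrt{F(S)}\big\}\le g(S)\le\tfrac12\,Cm\,F(S).$$

### 2.2 An extremal formulation

We measure the worst-case effect of the budget by
$$\Psi(n,B,\delta)=\inf\Big\{\max_{|S|\le B}F(S)\;:\;\text{instances with $n$ features and }F([n])\ge\delta\Big\}.$$
The number of samples is unrestricted. We allow $|S|<B$ because no dimension-free bound holds under the constraint $|S|=B$; see Appendix A.5.

For a polynomial kernel of degree $d\le B$, the corresponding question is easy. Expanding the kernel as in [1] writes $F(S)$ as a sum of nonnegative terms indexed by the subsets of $S$ with at most $d$ elements. Averaging over $|S|=B$ then retains at least a fraction $\binom Bd/\binom nd$ of $F([n])$.

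For the Gaussian kernel, the answer involves the quantities
$$q=\frac{1-e^{-\gamma}}2,\qquad \sigma(\rho)=\frac{(1-q)\rho}{1-q\rho}=\frac{\rho}{1+(1-\rho)\tanh(\gamma/2)},\qquad \kappa(\rho)=\frac{\pi}{2\arcsin\sigma(\rho)},$$
where $0<\rho\le1$. Since $\rho/2\le\sigma(\rho)\le\rho$, we have
$$1/\rho\le\kappa(\rho)\le\pi/\rho.\tag{3}$$
We set $\kappa(\rho)=1$ for $\rho>1$. The function $\rho\,\kappa(\rho)$ extends to a positive continuous function on $[0,1]$. Hence
$$\kappa(\rho')/\kappa(\rho)\to1\ \text{ uniformly in $\rho>0$, as }\rho'/\rho\to1.\tag{4}$$

## 3 Arbitrary set functions from Gaussian kernels

The following proposition, proved in Appendix A.1, shows that the shape of $F$ is unconstrained.

**Proposition 1.** *Let $\gamma>0$, and let $R$ be any positive function on the nonempty subsets of $[n]$. There are an instance and a number $c>0$ such that $F(S)=c\,R(S)$ for every nonempty $S$.*

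**Remark 2.** The number of samples must depend on $R$. By Vybíral's inequality [13], $M\circ M\succeq J/m$ for every real positive semidefinite $m\times m$ matrix $M$ with unit diagonal, where $J$ is the all-ones matrix. Thus $(m\,k_{ihj})_{i,h}-J\succeq0$ for each $j$. By the Schur product theorem, $m^{|S|}F(S)$ is then a sum of nonnegative terms indexed by the subsets of $S$. It is therefore monotone and supermodular.

A law that is independent of $m$ must consequently restrict the constant $c$ in Proposition 1.

## 4 A power law for Gaussian kernels

### 4.1 Bounded analytic functions

We use two classical facts. The first is the two-constants theorem for a slit disc [14, Ch. 3]. Estimates of this type were applied to polynomials with bounded coefficients by Borwein, Erdélyi and Kós [15]. We recall the short proof in Appendix A.2.

**Lemma 1.** *Let $f$ be an entire function with $|f|\le1$ on the closed unit disc. Let $-1<z_0\le z_1<1$ and $s=\frac{1-z_1}{1+z_1}\cdot\frac{1+z_0}{1-z_0}$. Then*
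$$\max_{z\in[z_1,1]}|f(z)|\ge|f(z_0)|^{\pi/(2\arcsin s)}.$$

The second is a form of Hardy's inequality.

**Lemma 2** ([16, Ch. 3]). *Let $h(z)=\sum_{r\ge0}c_rz^r$ be analytic in the open unit disc and continuous on its closure. If $h$ has finite total variation $V$ on the unit circle, then $\sum_{r\ge1}|c_r|\le V/2$.*

### 4.2 An inequality for random masks

Let $\varphi(p)$ be the mean of $F(S)$ when each feature belongs to $S$ independently with probability $p$. By (2),
$$\varphi(p)=\sum_{i,h}a_ia_h\prod_{j=1}^n\big(1-p(1-k_{ihj})\big).\tag{5}$$
Although $\varphi$ need not be monotone or convex, it is bounded on a complex disc that does not depend on the data. This gives the following inequality.

**Proposition 2.** *For every instance and every $0<\rho\le1$,*
$$\max_{0\le p\le\rho}\varphi(p)\ge F([n])^{\kappa(\rho)}.$$
*With $q$ replaced by $1/2$, the inequality holds for arbitrary real features and for every probability mixture of Gaussian kernels, including the Laplace and Matérn kernels.*

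### 4.3 An algorithm based on the inequality

We turn Proposition 2 into an algorithm by the method of conditional expectations. Let $E_{ih}(j,b)$ be the elementary symmetric polynomial of degree $b$ in $k_{ihj},\dots,k_{ihn}$. These values follow the recursion familiar from ANOVA kernels [17],
$$E_{ih}(j,b)=E_{ih}(j+1,b)+k_{ihj}\,E_{ih}(j+1,b-1),$$
with $E_{ih}(j,0)=1$, and $E_{ih}(n+1,b)=0$ for $b\ge1$. For $S\subseteq[j-1]$, the mean of $F(S\cup U)$ over the $b$-element subsets $U$ of $\{j,\dots,n\}$ is
$$M(S,j,b)=\binom{n-j+1}{b}^{-1}\sum_{i,h}a_ia_h\,E_{ih}(j,b)\prod_{l\in S}k_{ihl}.$$

**Algorithm 1: Conditional Averaging**

*Input:* an instance and a budget $1\le B\le n$. *Output:* a set $S$ with $|S|\le B$.

1. Compute $E_{ih}(j,b)$ for all $i,h,j$ and all $b\le B$.
2. Set $S\gets\emptyset$, and choose $b\in\{0,\dots,B\}$ maximizing $M(\emptyset,1,b)$.
3. For $j=1,\dots,n$, as long as $b\ge1$: if $b=n-j+1$ or $M(S\cup\{j\},j+1,b-1)\ge M(S,j+1,b)$, set $S\gets S\cup\{j\}$ and $b\gets b-1$.
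4. Return $S$.

**Proposition 3.** *Given the values $k_{ihj}$, Algorithm 1 uses $O(m^2nB)$ arithmetic operations. For every $0<\varepsilon\le1$, its output satisfies*
$$F(S)\ge F([n])^{\kappa(\rho)}-e^{-\varepsilon^2B/6},\qquad\text{where }\rho=\frac{B}{(1+\varepsilon)n}.$$

We may apply this to the features of an optimal set for a larger budget $B'$. It then compares the optimal values for $B$ and $B'$, with no dependence on $n$.

A single mask cannot always preserve a *hard* margin. For example, the origin is separated from the $n$ unit vectors with margin at least $q$, but deleting any feature makes the two classes intersect. A weighted vote of masked classifiers does preserve a margin. Let $\mathcal H_S$ be the reproducing kernel Hilbert space of the Gaussian kernel on the features in $S$.

**Corollary 1.** *Suppose that the samples are separated with margin $\mu$ in $\mathcal H_{[n]}$, and that $\eta=\mu^{2\kappa(\rho)}-e^{-\varepsilon^2B/6}>0$, with $\varepsilon$ and $\rho$ as above. Then there are $b\in\mathbb R$ and functions $f_S\in\mathcal H_S$, for $|S|\le B$, such that*
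$$\sum_S\|f_S\|\le1\qquad\text{and}\qquad y^i\Big(\sum_Sf_S(x^i)+b\Big)\ge\sqrt\eta\quad\text{for all }i.$$

## 5 Worst-case instances

### 5.1 Optimality of the exponent

The next proposition is our main result, and is proved in Appendix A.3. Throughout this section $\gamma$ is fixed, $1\le B\le n$, $0<\delta\le q$, and $L=\ln(1/\delta)$.

**Proposition 4.**

*(i) If $L\to\infty$ and $L=o(B^2/n)$, then*
$$\boxed{\;\Psi(n,B,\delta)=\delta^{(1+o(1))\,\kappa(B/n)}.\;}$$

*(ii) If $L\le B^2/(38n)$, then $\Psi(n,B,\delta)>0$. There is a constant $c_\gamma$ such that $\Psi(n,B,\delta)=0$ whenever $B<n$ and $L\ge c_\gamma(1+B^2/n)$.*

*(iii) Statement (i) remains true when $F$ is replaced by the gain $g$ of the re-optimized SVM, over datasets with classes of equal size and a fixed value of $Cm$.*

*All upper bounds are obtained on binary data.*

The ratio $B/n$ in (i) may tend to zero. In that case the exponent is asymptotic to $\frac\pi2\big(1+\tanh\frac\gamma2\big)\frac nB$. Table 1 lists some values.

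| $B/n$ | $\gamma\to0$ | $\gamma=1$ | $\gamma\to\infty$ |
|---|---|---|---|
| 0.90 | 1.40 | 1.52 | 1.64 |
| 0.50 | 3.00 | 3.76 | 4.62 |
| 0.25 | 6.22 | 8.41 | 10.96 |
| 0.10 | 15.68 | 22.22 | 29.83 |

*Table 1: The exponent $\kappa(B/n)$.*

### 5.2 Retuning the bandwidth

A user may change $\gamma$ after selecting the features. Define $\Psi^*$ like $\Psi$, with two changes. The infimum is restricted to binary instances, and the maximum over $S$ becomes a supremum over $S$ and over separate parameters $\gamma_j>0$ for the features $j\in S$. The condition $F([n])\ge\delta$ still refers to $\gamma$.

**Proposition 5.**

*(i) If $L\to\infty$ and $L=o(B^2/n)$, then*
$$\Psi^*(n,B,\delta)=\delta^{(1+o(1))\,\kappa(\rho^*)},\qquad\text{where }\rho^*=\frac{B}{(1-e^{-\gamma})\,n}.$$

*(ii) Let $\gamma\le B/(3n)$. Every instance, binary or not, has a set of at most $B$ features and a common parameter $\gamma'\le1$ for which the value is at least $F([n])^{\kappa'}-e^{-B/6}$, where*
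$$\kappa'=\frac{\pi}{2\arcsin\frac{B-2\gamma n}{B+2\gamma n}}=1+O\big(\sqrt{\gamma n/B}\big).$$

Thus retuning brings the exponent close to $1$ when $\gamma$ is much smaller than $B/n$. It cannot remove the loss when $1-e^{-\gamma}>B/n$, and its worst-case benefit vanishes as $\gamma\to\infty$.

## 6 Conclusion

The masked Gaussian objective can have any shape, but its values at different budgets are tied by a power law. We determined the exponent of this law and the order of the smallest budget at which it applies.

Two questions remain open. One is the exact behavior of $\Psi$ when $L$ is of order $B^2/n$. The other is the optimal exponent in Corollary 1, which our instances do not settle because they need not have a large hard margin.

## A Appendix

We use the Chernoff bound in the following form. If $X$ is a sum of independent Bernoulli variables with $\mathbb EX\le\mu$, and $0<\varepsilon\le1$, then $\Pr[X>(1+\varepsilon)\mu]\le e^{-\varepsilon^2\mu/3}$.

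### A.1 Proofs of Observation 1 and Proposition 1

**Proof of Observation 1.** Write $\Lambda=Cm$ and $F=F(S)$. Taking all $\alpha_i=C$ in (1) gives $-P(S)\le\Lambda^2F/2-\Lambda$, which is the upper bound.

For the lower bound, let $\phi$ be the feature map of the masked kernel, so that $\|\phi(x)\|=1$. Put $s=\min\{\Lambda,F^{-1/2}\}$. Take the primal solution $w=s\sum_ia_i\phi(x^i)$ with zero offset. Since $\|w\|=s\sqrt F\le1$, the hinge loss of sample $i$ equals $1-y^i\langle w,\phi(x^i)\rangle$. Therefore
$$P(S)\le\tfrac12s^2F+\Lambda(1-sF)\le\Lambda\big(1-\tfrac12sF\big).\qquad\square$$

**Proof of Proposition 1.** For a finitely supported signed measure $\nu$, let $\|\nu\|^2=\iint e^{-\gamma|x-x'|^2}d\nu(x)\,d\nu(x')$. This norm is multiplicative on product measures. For $\nu=\sum_ia_i\delta_{x^i}$ we have $F(S)=\|\nu_S\|^2$, where $\nu_S$ is the marginal on $S$.

The Gaussian reproducing kernel Hilbert space on $[0,1]$ contains no nonzero constant function [18]. By the Riesz representation theorem, total mass is therefore an unbounded functional for this norm. So for any $0<\varepsilon<1$ there is a finitely supported measure $\xi$ on $[0,1]$ with mass $1$ and $\|\xi\|\le\varepsilon$. Let $\tau$ be a multiple of $\delta_0-\delta_1$ with $\|\tau\|=1$, and set
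$$\nu=\sum_{T\ne\emptyset}u_T\;\tau^{\otimes T}\otimes\xi^{\otimes([n]\setminus T)}.$$
Since $\tau$ has mass zero, so does $\nu$. Moreover,
$$\nu_S=u_S\,\tau^{\otimes S}+\omega_S,\qquad\text{where }\ \omega_S=\sum_{\emptyset\ne T\subsetneq S}u_T\,\tau^{\otimes T}\otimes\xi^{\otimes(S\setminus T)}.$$

Let $r_-$ and $r_+$ be the minimum and maximum of $\sqrt R$, and take $\varepsilon=2^{-n-1}r_-/r_+$. We choose $u_S\in[0,2r_+]$ in order of increasing $|S|$. The earlier choices give $\|\omega_S\|\le2^n\cdot2r_+\varepsilon=r_-$. Thus $\|u\,\tau^{\otimes S}+\omega_S\|$ is at most $r_-$ for $u=0$, and at least $r_+$ for $u=2r_+$. By continuity, some $u_S$ gives $\|\nu_S\|^2=R(S)$. Dividing $\nu$ by the sum of its absolute weights yields the instance. $\square$

### A.2 Proofs for Section 4

**Proof of Lemma 1.** Let $w=(1-z_1)/(1+z_1)>0$ and
$$z(u)=\frac{\sin u-w}{\sin u+w}.$$
On the strip $0\le\operatorname{Re}u\le\pi/2$ we have $\operatorname{Re}\sin u\ge0$. Hence $z(u)$ is analytic there and $|z(u)|\le1$.

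On the line $\operatorname{Re}u=\pi/2$, the number $\sin u$ is real and at least $1$, so $z(u)\in[z_1,1)$. Also $z(\arcsin s)=z_0$. Hadamard's three-lines theorem, applied to $f(z(u))$, gives
$$|f(z_0)|\le\Big(\max_{[z_1,1]}|f|\Big)^{(2/\pi)\arcsin s}.\qquad\square$$

**Proof of Proposition 2.** Since $k_{ihj}\ge e^{-\gamma}=1-2q$, the numbers $t_{ihj}=(1-k_{ihj})/(2q)$ lie in $[0,1]$. Define
$$f(z)=\sum_{i,h}a_ia_h\prod_{j=1}^n\big(1-t_{ihj}+t_{ihj}\,z\big).$$
For $|z|\le1$, each factor is a convex combination of $1$ and $z$. Thus $|f(z)|\le\sum_{i,h}|a_ia_h|=1$.

By (5), $f(1-2qp)=\varphi(p)\ge0$ for $p\in[0,1]$, and $\varphi(1)=F([n])$. We apply Lemma 1 with $z_0=1-2q$ and $z_1=1-2q\rho$. Here
$$s=\frac{q\rho}{1-q\rho}\cdot\frac{1-q}{q}=\sigma(\rho),$$
which proves the inequality.

With $q=1/2$, the argument uses only $0\le k_{ihj}\le1$. For a mixture of kernels, average the corresponding polynomials $f$ before applying the lemma. $\square$

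**Proof of Proposition 3.** Steps 1 and 2 take $O(m^2nB)$ operations. Step 3 takes $O(m^2n)$ if the products $\prod_{l\in S}k_{ihl}$ are maintained.

The current mean $M(S,j,b)$ is a convex combination of the means obtained by including and excluding $j$. It therefore never decreases, and the output satisfies $F(S)\ge\max_{b\le B}M(\emptyset,1,b)$.

Now condition the random mask on its size. Since $0\le F\le1$, for every $p\le\rho$ we obtain
$$\varphi(p)\le\max_{b\le B}M(\emptyset,1,b)+\Pr[\mathrm{Bin}(n,p)>B]\le F(S)+e^{-\varepsilon^2B/6}.\tag{6}$$
The last step is the Chernoff bound with $\mu=B/(1+\varepsilon)\ge B/2$. Proposition 2 completes the proof. $\square$

**Proof of Corollary 1.** Let $\mathcal A$ be the set of weights with $y^ia_i\ge0$, $\sum_ia_i=0$ and $\sum_iy^ia_i=1$. Let $\mathcal C\subset\mathbb R^m$ be the set of vectors $\big(\sum_{|S|\le B}f_S(x^i)\big)_i$ with $\sum_S\|f_S\|\le1$. Both sets are convex and compact.

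For $a\in\mathcal A$, the margin assumption and the Cauchy–Schwarz inequality give $F([n])\ge\mu^2$. By Proposition 3,
$$\max_{f\in\mathcal C}\langle a,f\rangle=\max_{|S|\le B}\sqrt{F(S)}\ge\sqrt\eta.$$
By the minimax theorem, a single $f\in\mathcal C$ satisfies $\langle a,f\rangle\ge\sqrt\eta$ for all $a\in\mathcal A$. Taking $a$ supported on a positive sample $i$ and a negative sample $h$ gives $f_i-f_h\ge2\sqrt\eta$. A suitable offset $b$ therefore exists. $\square$

### A.3 Proof of Proposition 4

For a binary instance, define the Fourier coefficients
$$\hat a(T)=\sum_ia_i(-1)^{\sum_{j\in T}x^i_j}.$$
Here $k_{ihj}=1-q+q(-1)^{x^i_j+x^h_j}$. Expanding the product in (2) gives
$$F(S)=\mathbb E\,\hat a(T)^2,\tag{7}$$
where $T\subseteq S$ contains each element of $S$ independently with probability $q$. If feature $j$ has parameter $\gamma_j$, the same formula holds with probability $(1-e^{-\gamma_j})/2\le1/2$ for that feature.

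Let $\pi_r$ be the distribution of the sum modulo $2$ of $r$ independent, uniformly random unit vectors in $\{0,1\}^n$. Then
$$\hat\pi_r(T)=(1-2|T|/n)^r.\tag{8}$$
We also put
$$v_k=\frac{q(n-k)}{(1-q)k}\quad(1\le k\le n),\qquad p_\gamma=\inf_{n\ge1}\Pr[\mathrm{Bin}(n,q)\ge qn].$$
We have $p_\gamma>0$, because these probabilities are positive and tend to $1/2$. The next lemma turns an analytic function into a dataset.

**Lemma 3.** *Let $G$ be analytic in a neighborhood of the half-plane $\operatorname{Re}v\ge0$ and real on $[0,\infty)$. Suppose that $|G|\le1$ on this half-plane and $|G'|\le A$ on the imaginary axis. Put $V=4+\pi A$. For every $n$ there is a binary instance with*
$$\hat a(T)=\frac{G(v_{|T|})}{V(1+v_{|T|})^2}\quad(T\ne\emptyset),\qquad F([n])\ge\frac{p_\gamma}{16V^2}\min_{v\in[0,1]}G(v)^2.$$

*Proof.* The map $v(z)=\frac q{1-q}\cdot\frac{1+z}{1-z}$ sends the unit disc onto the right half-plane. Let
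$$h(z)=\frac{G(v(z))}{(1+v(z))^2}=\sum_{r\ge0}c_rz^r.$$
The coefficients are real, and $h$ is continuous on the closed disc with $h(1)=0$. Its total variation on the circle equals that of $G(v)/(1+v)^2$ on the imaginary axis. This is at most
$$\int_{\mathbb R}\Big(\frac{A}{1+y^2}+\frac2{(1+y^2)^{3/2}}\Big)dy=\pi A+4=V.$$
The boundary curve is closed and passes through $0$, so $|c_0|\le\max|h|\le V/2$. Together with Lemma 2, this gives $\sum_r|c_r|\le V$.

Take the weights $a=V^{-1}\sum_rc_r\pi_r$ on $\{0,1\}^n$. Their sum is $h(1)/V=0$ and their absolute sum is at most $1$, so they can be padded to an instance. By (8), $\hat a(T)=h(1-2|T|/n)/V$, which is the stated formula.

Finally, $|T|\ge qn$ implies $0\le v_{|T|}\le1$. The bound on $F([n])$ now follows from (7). $\square$

We apply the lemma to a function modeled on the Chebyshev polynomials.

**Lemma 4.** *Let $0<\varepsilon<1$, and let $L$ be sufficiently large in terms of $\gamma$ and $\varepsilon$ only. For every $n$ and every $0<\rho\le1$, there is a binary instance with*
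$$F([n])\ge\delta\qquad\text{and}\qquad\hat a(T)^2\le\delta^{(1-\varepsilon)\kappa(\rho)}\quad\text{for all }|T|\le q\rho n.$$

*Proof.* Set
$$s=\sigma(\rho),\qquad\lambda=\frac{(1-\varepsilon)L}{2\arcsin s},\qquad G(v)=\frac{\cosh(\lambda u)}{\cosh(\lambda\pi/2)},\quad\text{where }\cos u=sv.$$
The cosine maps the strip $|\operatorname{Re}u|<\pi$ onto $\mathbb C\setminus(-\infty,-1]$, identifying only $u$ with $-u$. Since $\cosh(\lambda u)$ is even, $G$ is well defined and analytic outside $(-\infty,-1/s]$. It has the following four properties.

- If $\operatorname{Re}v\ge0$, then $|\operatorname{Re}u|\le\pi/2$, so $|G(v)|\le1$.
- If $v$ is imaginary, we may take $\operatorname{Re}u=\pi/2$. Then $|\sin u|\ge1$ and $|\sinh(\lambda u)|\le\cosh(\lambda\pi/2)$. Since $du/dv=-s/\sin u$, we get $|G'(v)|\le\lambda s\le L/2$.
- If $0\le v\le1$, we may take $u\in[\pi/2-\arcsin s,\ \pi/2]$. Since $\ln\cosh$ is $1$-Lipschitz, $G(v)^2\ge e^{-2\lambda\arcsin s}=\delta^{1-\varepsilon}$.
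- If $v\ge1/s$, then $u$ is imaginary, so $G(v)^2\le4e^{-\pi\lambda}=4\,\delta^{(1-\varepsilon)\kappa(\rho)}$.

The function $G$ is real on $[0,\infty)$, so Lemma 3 applies with $A=L/2$. For large $L$, it gives
$$F([n])\ge\frac{p_\gamma\,\delta^{1-\varepsilon}}{16(4+\pi L/2)^2}\ge\delta.$$
If $1\le|T|\le q\rho n$, then $v_{|T|}\ge1/s$. The bound on $\hat a(T)^2$ follows from the last property and $V\ge4$. Also $\hat a(\emptyset)=0$. $\square$

**Proof of Proposition 4(i).** Fix $0<\varepsilon<1$, and put $\rho_\pm=(1+\varepsilon)^{\pm1}B/n$. Proposition 3 gives
$$\Psi\ge\delta^{\kappa(\rho_-)}-e^{-\varepsilon^2B/6}.\tag{9}$$

If $\rho_+\le1$, take the instance of Lemma 4 with $\rho=\rho_+$. For $|S|\le B$, the set $T$ in (7) has more than $(1+\varepsilon)qB=q\rho_+n$ elements with probability at most $e^{-\varepsilon^2qB/3}$. In that event we use $|\hat a(T)|\le1$.

If $\rho_+>1$, take two binary points that differ in a single feature, give them weights $\pm\frac12\sqrt{\delta/q}$, and pad. Then $F([n])=\delta$, and every mask has value at most $\delta/(2q)$, even after retuning.

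In both cases,
$$\Psi\le\frac1{2q}\,\delta^{(1-\varepsilon)\kappa(\rho_+)}+e^{-\varepsilon^2qB/3}.\tag{10}$$

By (3), $\kappa(\rho_\pm)L\le2\pi nL/B=o(B)$. Hence the last terms in (9) and (10) are negligible compared with the first. Constant factors are absorbed in the exponent, because $L\to\infty$ and $\kappa\ge1$. Letting $\varepsilon\to0$ and using (4) proves the claim. $\square$

**Proof of Proposition 4(ii).** Suppose that $L\le B^2/(38n)$. By (3),
$$\kappa\big(B/(2n)\big)\,L\le\pi B/19<B/6.$$
Proposition 3 with $\varepsilon=1$ then gives $\Psi>0$.

For the second claim, we construct a binary instance with $\hat a(T)=0$ for $|T|\le B$ and $F([n])\ge\exp(-c_\gamma(1+B^2/n))$. By (7), it has $F(S)=0$ for all $|S|\le B$.

If $B>qn/2$, use the parity weights $a(x)=2^{-n}(-1)^{\sum_jx_j}$. Their only nonzero Fourier coefficient is $\hat a([n])=1$. Thus $F([n])=q^n$, which suffices because $n<4B^2/(q^2n)$.

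If $B\le qn/2$, then $1/v_k\le k/(qn)\le1/2$ for $1\le k\le B$. Let
$$G(v)=\prod_{k=1}^B\frac{v_k-v}{v_k+v},\qquad A=\sum_{k=1}^B\frac2{v_k}\le\frac{2B^2}{qn}.$$
Each factor has modulus at most $1$ on the right half-plane. On the imaginary axis, the derivative of the $k$th factor has modulus at most $2/v_k$. Hence Lemma 3 applies, and it gives $\hat a(T)=0$ for $|T|\le B$.

Since $(1-x)/(1+x)\ge e^{-3x}$ for $0\le x\le1/2$, we have $G^2\ge e^{-3A}$ on $[0,1]$. Therefore
$$F([n])\ge\frac{p_\gamma\,e^{-3A}}{16(4+\pi A)^2},$$
which is a bound of the required form. $\square$

**Proof of Proposition 4(iii).** For fixed $Cm$, Observation 1 and $F\le1$ show that $g$ and $F$ agree up to constant factors when $a_i=y^i/m$. Such factors do not affect (i), so the lower bound carries over.

For the upper bound, the weights must have equal absolute values. Approximate the weights on $\{0,1\}^n$ used in (i) by rationals $N_x/m$, with $m$ even, $\sum_xN_x=0$ and $\sum_x|N_x|\le m$. By continuity, all values of $F$ change by as little as we wish. Take $|N_x|$ copies of $x$, labeled by the sign of $N_x$. Complete the dataset to $m$ samples with pairs of identical points of opposite labels. The two classes then have equal size, and the weights $y^i/m$ give the required function. $\square$

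### A.4 Proof of Proposition 5

**Proof of (i).** Fix $0<\varepsilon<1$, and put $\rho_\pm=(1+\varepsilon)^{\pm1}\rho^*$, where $\rho^*=B/(2qn)$. It suffices to establish (9) and (10) for $\Psi^*$ with these values of $\rho_\pm$. The limit is then taken as in Appendix A.3.

For any parameters $\gamma_j$ and any $|S|\le B$, the set $T$ in (7) has mean size at most $B/2$. Its size exceeds $(1+\varepsilon)B/2=q\rho_+n$ with probability at most $e^{-\varepsilon^2B/6}\le e^{-\varepsilon^2qB/3}$. The same two instances as before therefore give (10).

For the lower bound, consider a binary instance with $F([n])\ge\delta$. By Proposition 2, there is $p\le\min\{1,\rho_-\}$ with $\varphi(p)\ge\delta^{\kappa(\rho_-)}$. Select each feature independently with probability $2qp\le B/((1+\varepsilon)n)$, and let all $\gamma_j\to\infty$. The mean value of the mask tends to
$$\sum_{i,h}a_ia_h\prod_{j:\,x^i_j\ne x^h_j}(1-2qp)=\varphi(p).$$
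Discarding the masks with more than $B$ features, as in (6), gives (9). $\square$

**Proof of (ii).** Put $d_{ihj}=(x^i_j-x^h_j)^2\in[0,1]$, and define
$$\psi_z(d)=\int_0^1\big(1-\gamma d\,e^{-zdr}\big)\,dr,\qquad f(z)=\sum_{i,h}a_ia_h\prod_{j=1}^n\psi_z(d_{ihj}).$$
For complex $w$ with $|w|\le1$, we have $2\operatorname{Re}e^w\ge2e^{-1}\cos1>1/3\ge\gamma d$. Hence
$$|1-\gamma d\,e^{-w}|^2=1-\gamma d\,|e^{-w}|^2\big(2\operatorname{Re}e^w-\gamma d\big)\le1.$$
It follows that the entire function $f$ satisfies $|f|\le1$ on the unit disc.

For real $z\ge\gamma$,
$$\psi_z(d)=1-\frac\gamma z+\frac\gamma z\,e^{-zd}.$$
Thus $f(z)$ is the mean value of a random mask of density $\gamma/z$ under the kernel parameter $z$. In particular, $f(\gamma)=F([n])$.

Apply Lemma 1 with $z_0=\gamma$ and $z_1=2\gamma n/B\le2/3$. Here $s\ge(B-2\gamma n)/(B+2\gamma n)$, so some $\gamma'\in[z_1,1]$ satisfies $f(\gamma')\ge F([n])^{\kappa'}$. The corresponding density is at most $B/(2n)$. The mask therefore exceeds the budget with probability at most $e^{-B/6}$, and the claim follows as in (6). $\square$

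### A.5 A counterexample for the equality constraint

Fix a rational $\rho\in(0,1)$, let $B=\rho n$ be an integer, and put $z_0=1-2q\rho$. The polynomial
$$h(z)=\tfrac14(1-z)(z-z_0)=c_0+c_1z+c_2z^2$$
vanishes at $1$ and has $\sum_r|c_r|\le1$. Pad the weights $\sum_rc_r\pi_r$ to an instance. By (7) and (8),
$$F(S)=\mathbb E\,h(1-2|T|/n)^2.$$

For $|S|=B$, the argument of $h$ has mean $z_0$ and variance at most $1/n$. Hence $F(S)\le1/(4n)$ for every such $S$. On the other hand,
$$F([n])\to h(1-2q)^2=q^4(1-\rho)^2>0\qquad\text{as }n\to\infty.$$
At fixed $\gamma$, a dimension-free law must therefore allow part of the budget to remain unused.
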